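# Beamforming from Limited Data: The Relevance Vector Machine and a Threshold at One Beamwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive beamformer learns its filter from $n$ snapshots, and the relevance vector machine (RVM) has been proposed as a remedy when $n$ is small. We study how much this remedy, or any other, can achieve for uncorrelated Gaussian point sources in white noise on a uniform linear array of $M$ sensors. With a learned noise level and a sufficiently fine grid, every stationary point of the RVM has expected loss asymptotic to $\mathcal D/n$, where $2\mathcal D$ is the expected degree of a vertex in a random spanning tree. If the interferers and the look direction are separated by a fixed $\alpha>1$ beamwidths, then $\mathcal D$ is bounded independently of $M$ and of the number and powers of the sources. When the powers are also at most polynomial in $M$, a sample-splitting variant has loss $O(1/n)$ once $n$ exceeds a multiple of $\log^3M$. The separation condition is sharp. Given a large number $K\le M/2$ of interferers, with powers up to a fixed power of $M$, every beamformer has worst-case loss at least of order $K/(n+K)$ if $\alpha<1$. At $\alpha=1$ the same holds up to a factor $\log^{3/2}K$.

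## 1. Introduction

Adaptive beamforming extracts the signal from one direction while learning from data how to reject the others. Suppose that $M$ sensors record

$$\mathbf y(t)=\sum_{k=0}^{m}x_k(t)\,\phi(\theta_k)+\boldsymbol\epsilon(t),\qquad t=1,\dots,n, \tag{1}$$

where $\phi$ is the array response, $\theta_0$ is the known look direction, and $\theta_1,\dots,\theta_m$ are unknown interferer directions. The best filter depends on the covariance of $\mathbf y(t)$. The minimum variance adaptive beamformer (MVAB) substitutes the sample covariance, and it loses about half of the attainable signal-to-interference-plus-noise ratio (SINR) at $n=2M$ (Reed et al., 1974).

Wipf and Nagarajan (2007) substitute the covariance fitted by the RVM, to counter both source correlation and limited data. Their theorems concern vanishing noise, infinitely many snapshots, or a sample covariance that lies exactly in the model. They leave open how much is gained with finitely many noisy snapshots, and how much could be gained by any method.

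We answer these questions for the uniform linear array used in their experiments. The answer changes abruptly at a separation of one beamwidth. Above it, the price of learning the interference does not grow with the number of interferers. At or below it, the worst-case price grows almost linearly or linearly, whatever beamformer is used.

Section 2 defines the loss, and Section 3 describes the RVM and a sample-splitting variant. Section 4 computes the loss of the RVM and states the upper and lower bounds. Section 5 constructs the configurations behind the lower bounds, and Section 6 discusses related work. The longer proofs are in the appendices.

## 2. Loss of an Adaptive Beamformer

For $M\ge2$, let

$$\phi(\theta)\triangleq M^{-1/2}\big(e^{2\pi \mathrm i j\theta/M}\big)_{j=-(M-1)/2,\dots,(M-1)/2},\qquad \phi_k\triangleq\phi(\theta_k).$$

Directions lie on a circle of length $M$, and $|\theta|_M$ denotes the distance from $\theta$ to $M\mathbb Z$. One unit is the distance from the peak of the conventional beam to its first null, which we call a *beamwidth*. Directions are *$\alpha$-separated* if their pairwise distances are at least $\alpha$.

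In (1) we take $x_k(t)\sim\mathcal{CN}(0,p_k)$ and $\boldsymbol\epsilon(t)\sim\mathcal{CN}(0,I)$, all independent. The data covariance is the Toeplitz matrix

$$\Sigma=I+\sum_{k=0}^m p_k\phi_k\phi_k^H. \tag{2}$$

A filter is a vector $\mathbf w$ with $\mathbf w^H\phi_0=1$. The ideal filter is $\mathbf w^*=\nu\Sigma^{-1}\phi_0$, with output power $\nu=1/(\phi_0^H\Sigma^{-1}\phi_0)$. The loss of $\mathbf w$ is

$$\ell(\mathbf w)\triangleq1-\frac{\nu}{\mathbf w^H\Sigma\mathbf w}=\frac{(\mathbf w-\mathbf w^*)^H\Sigma(\mathbf w-\mathbf w^*)}{\mathbf w^H\Sigma\mathbf w}. \tag{3}$$

This is the share of the output power that comes from not knowing $\Sigma$. When $p_0=0$ it is the usual fractional loss of SINR. For $n\ge M$, the MVAB has $\mathbb E\ell=(M-1)/(n+1)$ for every $\Sigma$ (Reed et al., 1974).

Let $\mathcal C(\alpha,K,\kappa)$ be the set of covariances (2) with $m\le K$, with $0\le p_k\le\kappa$, and with $\theta_0,\dots,\theta_m$ $\alpha$-separated. The best possible guarantee is

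$$\mathcal R_n(\alpha,K,\kappa)\triangleq\inf_{\hat{\mathbf w}}\ \sup_{\Sigma\in\mathcal C(\alpha,K,\kappa)}\mathbb E\,\ell(\hat{\mathbf w}),$$

where $\hat{\mathbf w}$ is any measurable function of the snapshots. By rotation, this does not depend on $\theta_0$.

## 3. Covariance Estimation on a Uniform Array

Let $S_y$ be the sample covariance. With the noise level learned, the RVM minimizes

$$\mathcal L(\Sigma_y)=\log|\Sigma_y|+\operatorname{trace}(S_y\Sigma_y^{-1})$$

over the cone $\mathcal M$ generated by $I$ and the matrices $\phi(\theta)\phi(\theta)^H$, with $\theta$ on a grid. A *stationary point* is a positive definite $\Sigma_y\in\mathcal M$ at which the derivative of $\mathcal L$ toward every element of $\mathcal M$ is nonnegative. The RVM beamformer, called RVM-$\nu$ by Wipf and Nagarajan, uses $\Sigma_y$ in place of $\Sigma$ in $\mathbf w^*$.

The matrices $\phi(\theta)\phi(\theta)^H$ span the Hermitian Toeplitz matrices, a real space $\mathcal T$ of dimension $2M-1$. If all directions are allowed, which we call the *gridless* case, then $\mathcal M$ consists of all positive semidefinite elements of $\mathcal T$ (see Pote & Rao, 2022).

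For $Q\succ0$, put $\|X\|_Q\triangleq\|Q^{-1/2}XQ^{-1/2}\|_{\mathcal F}$. Let $\Pi_Q$ be the orthogonal projection onto $\mathcal T$ in this norm. One Fisher scoring step for $\mathcal L$ on $\mathcal T$ takes $Q$ to $\Pi_QS_y$ (Anderson, 1973).

Our sample-splitting variant takes such steps on fresh data while reducing a diagonal loading. Put

$$t_0=1+2\kappa,\quad J=\lceil\log_2t_0\rceil,\quad t_j=2^{-j}t_0\ \ (j\le J),\quad t_{J+1}=0 .$$

Form $J$ batches of $\lfloor n/(2J)\rfloor$ snapshots and a last batch containing the rest. With $S_j$ the sample covariance of batch $j$, compute

$$Q_0=t_0I,\qquad Q_j=\Pi_{Q_{j-1}}S_j+t_jI,\qquad j=1,\dots,J+1. \tag{4}$$

The filter is built from $Q_{J+1}$. If some $Q_j$ is not positive definite, we use $\mathbf w=\phi_0$.

## 4. Analysis

### 4.1. Preliminaries

Unless stated otherwise, the positive constants $c,C$, and those implicit in $\asymp$, depend at most on $\alpha$. Their values may change from line to line.

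Let $E_1,\dots,E_{2M-1}$ be a Frobenius-orthonormal basis of $\Sigma^{-1/2}\mathcal T\Sigma^{-1/2}$, and let $\Pi$ be the orthogonal projection onto its complex span. Let $\mathbf u=\sqrt\nu\,\Sigma^{-1/2}\phi_0$, a unit vector, and put $P_u=I-\mathbf u\mathbf u^H$. Define

$$\mathcal D(\Sigma)\triangleq\sum_i\|P_uE_i\mathbf u\|^2,\qquad V(\Sigma)\triangleq\Big\|\sum_iE_i^2\Big\|.$$

A filter is whitened by setting $\mathbf z=\Sigma^{1/2}\mathbf w/\sqrt\nu$. Suppose it is built from a covariance whose whitened form is $I+\Delta$. Then $\mathbf z^H\mathbf u=1$ and $P_u(I+\Delta)\mathbf z=0$, so

$$\mathbf z-\mathbf u=-(I+P_u\Delta P_u)^{-1}P_u\Delta\mathbf u,\qquad \ell=\frac{\|\mathbf z-\mathbf u\|^2}{1+\|\mathbf z-\mathbf u\|^2}. \tag{5}$$

Let $\mathcal H_N$ be the span of the functions $e^{2\pi\mathrm ij\theta/M}$, $j=-(N-1)/2,\dots,(N-1)/2$, with $\|f\|^2=\int_0^M|f|^2$. The beam pattern $\mathbf w^H\phi(\theta)$ lies in $\mathcal H_M$ and has norm $\|\mathbf w\|$. Products satisfy $\mathcal H_N\mathcal H_{N'}\subset\mathcal H_{N+N'-1}$. Put

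$$s(\theta)\triangleq\frac M\pi\sin\frac{\pi\theta}M\in\mathcal H_2,\qquad\text{so that}\qquad \frac2\pi|\theta|_M\le|s(\theta)|\le|\theta|_M .$$

We use three facts about $f\in\mathcal H_N$ with $N\le M$.

* **(F1)** We have $\sup|f|\le\|f\|$ and $\|f'\|\le\pi\|f\|$. Also, $\|f\|^2$ is the sum of $|f|^2$ over the half-integers in $[0,M]$.
* **(F2)** If $f(\omega)=0$, then $f/s(\cdot-\omega)$ lies in $\mathcal H_{N-1}$ and has norm at most $C\|f\|$. To see this, use (F1) within distance one of $\omega$ and the lower bound on $|s|$ elsewhere.
* **(F3)** For $\alpha$-separated directions with $\alpha\le M$, the Gram matrix of the evaluation functionals on $\mathcal H_N$ has all eigenvalues within $1/\alpha$ of $(N-1)/M$. This is the two-sided large sieve inequality (see Moitra, 2015, Section 2.3). In particular, $\sum_k|f(\theta_k)|^2\le2\|f\|^2$ if $\alpha\ge1$.

### 4.2. Loss of the RVM Beamformer

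Let $\Sigma$ be any positive definite Toeplitz matrix. Then $\Sigma-\nu\phi_0\phi_0^H$ is positive semidefinite and Toeplitz, with rank $M-1$. By Carathéodory's theorem it is a positive combination of $M-1$ matrices $\phi(\omega)\phi(\omega)^H$. Hence

$$\Sigma=\sum_{j=0}^{M-1}\nu_j\phi(\omega_j)\phi(\omega_j)^H,\qquad\omega_0=\theta_0, \tag{6}$$

with distinct $\omega_j$ and positive $\nu_j$. The vectors $\mathbf u_j=\sqrt{\nu_j}\,\Sigma^{-1/2}\phi(\omega_j)$ are therefore orthonormal. It follows that $\omega_1,\dots,\omega_{M-1}$ are the nulls of the ideal filter, and that $\nu_j$ is the ideal power spectrum at $\omega_j$.

Put $\Omega(\theta)=\prod_js(\theta-\omega_j)$ and $g_j=1/(\sqrt{\nu_j}\,\Omega'(\omega_j))$. Give the complete graph on $\{0,\dots,M-1\}$ the edge weights

$$c_{jk}\triangleq\frac{g_j^2g_k^2}{s(\omega_j-\omega_k)^2}.$$

Let $\mathsf T$ be a random spanning tree, chosen with probability proportional to the product of its edge weights.

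**Theorem 1.** *Let $\Sigma$ be positive definite and Toeplitz. Suppose that, for some $r>0$, $\mathcal M$ contains every $X\in\mathcal T$ with $\|X-\Sigma\|_\Sigma\le r$. Given $n\ge M$ independent $\mathcal{CN}(0,\Sigma)$ snapshots, any measurable choice of stationary point satisfies*

$$\Big|\mathbb E\ell-\frac{\mathcal D(\Sigma)}n\Big|\le C_r\frac{M^3}{n^{3/2}},$$

*where $C_r$ depends only on $r$. Moreover,*

$$\mathcal D(\Sigma)=\tfrac12\,\mathbb E\deg_{\mathsf T}(0).$$

The hypothesis holds with $r=1$ in the gridless case. For a given $\Sigma$, it holds with $r=1/2$ on every sufficiently fine grid.

*Proof:* Write the whitened forms of $S_y$ and $\Sigma_y$ as $I+W$ and $I+\Delta$, and put $B=I-(I+\Delta)^{-1}$. The gradient of $\mathcal L$ is $(I-B)(\Delta-W)(I-B)$. Adapting the idea of Wipf and Nagarajan's Theorem 2, we test stationarity in the direction of $\Sigma$. This gives

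$$\|B\|_{\mathcal F}^2\le\operatorname{trace}[W(B-B^2)]\le\|W\|_{\mathcal F}\big(\|B\|_{\mathcal F}+\|B\|_{\mathcal F}^2\big).$$

If $\|W\|_{\mathcal F}\le\min(r,1)/4$, it follows that $\|\Delta\|_{\mathcal F}\le2\|W\|_{\mathcal F}<r$. Then $\Sigma_y$ is interior to $\mathcal M$, so $\Pi$ annihilates the gradient, and

$$\Delta=\Pi W+O(\|W\|_{\mathcal F}^2). \tag{7}$$

By (5), $\big|\ell-\|P_u(\Pi W)\mathbf u\|^2\big|\le C_r\|W\|_{\mathcal F}^3$. This bound also holds for larger $W$, because $\ell\le1$. Now $\mathbb E\|W\|_{\mathcal F}^4\le CM^4/n^2$, and the coefficients $\operatorname{trace}(WE_i)$ are uncorrelated with variance $1/n$. Taking expectations proves the first claim.

For the second, Lagrange interpolation gives

$$\phi(\theta)=\sum_j\frac{\Omega(\theta)}{\Omega'(\omega_j)\,s(\theta-\omega_j)}\,\phi(\omega_j).$$

In the basis $\{\mathbf u_j\}$, the whitened form of $\phi(\theta)\phi(\theta)^H$ thus has entries $\Omega(\theta)^2g_jg_k/[s(\theta-\omega_j)s(\theta-\omega_k)]$. By the identity $\cot a-\cot b=\sin(b-a)/(\sin a\sin b)$, its off-diagonal entries have the form

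$$g_jg_k\,\frac{\xi_j-\xi_k}{s(\omega_j-\omega_k)},\qquad\xi\in\mathbb R^M. \tag{8}$$

The real symmetric matrices of the form (8), with arbitrary diagonal, make up a space of dimension $2M-1$. This space must therefore equal $\Sigma^{-1/2}\mathcal T\Sigma^{-1/2}$.

Up to fixed signs, the entries above the diagonal range over the space of vectors $(\sqrt{c_{jk}}(\xi_j-\xi_k))_{j<k}$. Kirchhoff's theorem says that the orthogonal projection onto this space has diagonal entries $\Pr(jk\in\mathsf T)$ (Lyons & Peres, 2016, Section 4.2). Each edge appears twice in a symmetric matrix, so

$$\sum_i|\mathbf u_j^HE_i\mathbf u_k|^2=\tfrac12\Pr(jk\in\mathsf T),\qquad j\ne k. \tag{9}$$

Set $k=0$ and sum over $j\ne0$. ■

Thus $\frac12\le\mathcal D\le\frac{M-1}2$, whereas the corresponding constant for the MVAB is $M-1$. In white noise all vertices are equivalent, and $\mathcal D=1-1/M$.

The tree also describes what happens just outside the decorrelation theorem of Wipf and Nagarajan, which on this array requires fewer than $M$ sources.

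**Corollary 1.** *Consider noiseless data from $M$ sources with directions $\omega_j$ and sample powers $\nu_j$, and let $\Sigma$ be the decorrelated covariance (6). Suppose that only sources $j$ and $k$ have nonzero sample correlation, with real coefficient $\rho$. As $\rho\to0$, every stationary point of the gridless RVM satisfies*

$$\|\Sigma_y-\Sigma\|_\Sigma^2=\big[\Pr(jk\in\mathsf T)+O(|\rho|)\big]\,\|S_y-\Sigma\|_\Sigma^2 .$$

*Proof:* Apply (7) and (9) with $W=\rho(\mathbf u_j\mathbf u_k^H+\mathbf u_k\mathbf u_j^H)$. ■

### 4.3. Sources More Than One Beamwidth Apart

The next result keeps $\mathcal D$ bounded even when the number of sources is proportional to $M$ and the condition number of $\Sigma$ is arbitrarily large.

**Theorem 2.** *Let $\alpha>1$. For every covariance (2) with $\alpha$-separated $\theta_0,\dots,\theta_m$ and arbitrary powers $p_k\ge0$,*

$$\mathcal D(\Sigma)\le C,\qquad V(\Sigma)\le C\log M,$$

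*where $C$ depends only on $\alpha$.*

The proof is in Appendix A. The remainder in Theorem 1 is small only for large $n$. The bound on $V$ lets the procedure (4) reach the same order of loss with far fewer snapshots than sources.

**Theorem 3.** *Let $\alpha>1$ and $\kappa\ge3$. There is a $C$, depending only on $\alpha$, such that if*

$$n\ge C\,\log\kappa\,\log M\,\log(M\log\kappa),$$

*then the filter from (4) has $\mathbb E\ell\le C/n$ for every $K$ and every $\Sigma\in\mathcal C(\alpha,K,\kappa)$.*

The proof is in Appendix B.

### 4.4. Limits for Every Beamformer

**Theorem 4.** *There is an absolute constant $A$ with the following property. For each $\alpha>0$ there are $c>0$ and $K_0$ such that, whenever $K_0\le K\le M/2$, $\kappa\ge M^A$ and $n\ge1$,*

$$\mathcal R_n(\alpha,K,\kappa)\ \ge\ \begin{cases}c/n,&\alpha>1,\\[4pt] \dfrac{c}{\log^{3/2}K}\cdot\dfrac K{n+K},&\alpha=1,\\[10pt] c\,\dfrac K{n+K},&\alpha<1.\end{cases}$$

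For example, take $\kappa=M^A$ and $K=\lfloor M/2\rfloor$. A small fixed loss can be reached with $O(\log^3M)$ snapshots if $\alpha>1$, but it requires order $M$ snapshots if $\alpha<1$. In the second case no method improves on the worst-case loss of the ordinary MVAB by more than a constant factor. At $\alpha=1$, none improves on it by more than $O(\log^{3/2}M)$.

The proof uses the following lemma, which is proved in Appendix C. Given interferer directions $\theta_1,\dots,\theta_m$, let $G$ be the Gram matrix of $\phi_1,\dots,\phi_m$. Let $\mathcal N\subset\mathcal H_M$ be the space of patterns that vanish at all of these directions. On $\mathcal N$, consider the functionals

$$f\mapsto f(\theta_0)\qquad\text{and}\qquad f\mapsto f'(\theta_k), \tag{10}$$

and let $\beta_k$ be the cosine of the angle between them. A large $|\beta_k|$ means that flattening the null at $\theta_k$ costs gain in the look direction.

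**Lemma 1.** *Let $1/2\le\alpha\le M/4$ and $m\le K$. Let $\theta_0,\dots,\theta_m$ be $\alpha$-separated and within distance $M/3$ of $\theta_0$. For a set $\mathcal S$ of interferers, put $\mathcal B=\sum_{k\in\mathcal S}|\beta_k|^2$. Suppose that $\mathcal B$, $\lambda_{\min}(G)$, and the norms of the functionals (10) for $k\in\mathcal S$ are all at least $M^{-5}$. Then, with absolute constants $A$ and $c$,*

$$\mathcal R_n(\alpha,K,\kappa)\ge\frac{c\,\mathcal B}{n+m}\qquad\text{for all }\kappa\ge M^A,\ n\ge1 .$$

## 5. Unfavorable Source Configurations

We prove Theorem 4 by giving a configuration for each case. Put $L=\lfloor K/2\rfloor$, which we may assume large. To bound $\lambda_{\min}(G)$ we use $1/\lambda_{\min}(G)\le\operatorname{trace}G^{-1}$. Here $(G^{-1})_{kk}$ is the least squared norm of a pattern that equals one at $\theta_k$ and vanishes at the other interferers.

**The case $\alpha>1$.** Take $\theta_0=0$ and one interferer at $d=\lceil\alpha\rceil$. Then $\phi(d)\perp\phi_0$, $|\phi_0^H\phi'(d)|=1/|s(d)|\ge1/d$, and $\|\phi'\|\le\pi$. Hence $|\beta_1|\ge1/(\pi d)$, and Lemma 1 applies with $m=1$.

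**The case $\alpha<1$.** The class grows as $\alpha$ decreases, so assume $\alpha\ge1/2$. Take $\theta_0=0$, and place interferers at

$$\pm\max(j-\tfrac12,\ \alpha j),\qquad j=1,\dots,L.$$

These directions, together with $\theta_0$, are $\alpha$-separated. They are half-integers, except that boundedly many have been moved outward by at most $1/2$.

The function $\cos\pi\theta$ is a constant times the product of the factors $s(\theta-h)$, with $h$ running over the half-integers in a period. Let $F$ be obtained from it by moving the same zeros. Only boundedly many factors change, and the new zeros are $\alpha$-separated from each other and from $0$. Hence $|F(0)|\asymp1$ and $|F'(\theta_k)|\asymp1$.

By (F2), moving one zero of a pattern by at most one unit changes its norm by a bounded factor. Therefore $\|F/s(\cdot-\theta_k)\|\le C$, which gives $\operatorname{trace}G^{-1}\le CK$. Likewise, by (F1), the elements of $\mathcal N$ are

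$$f(\theta)=F(\theta)\sum_h\frac{a_h}{s(\theta-h)},\qquad\text{with}\quad\|f\|^2\asymp\sum_h|a_h|^2,$$

where $h$ runs over the half-integers in $(L,M-L)$.

Put $\Lambda_\theta f=\sum_ha_h/s(\theta-h)$. The functionals (10) are $F(0)\Lambda_0$ and $F'(\theta_k)\Lambda_{\theta_k}$, and their norms are at least $c/L$. For $|\theta|\le L/2$,

$$\Big|\frac1{s(\theta-h)}-\frac1{s(-h)}\Big|\le\frac{\pi|\theta|}{L}\cdot\frac1{|s(h)|}.$$

Thus $\|\Lambda_\theta-\Lambda_0\|\le C(|\theta|/L)\|\Lambda_0\|$. It follows that $|\beta_k|\ge1/2$ whenever $|\theta_k|\le cL$. So $\mathcal B\ge cK$, and Lemma 1 applies.

**The case $\alpha=1$.** Take

$$\theta_0=\tfrac14,\qquad\text{with interferers at }\pm(j+\tfrac14),\quad j=1,\dots,L.$$

The quarter shift is borrowed from the borderline example of Ingham (1936).

*Step 1: a pattern with slowly decaying sidelobes.* The odd function

$$f_*(\theta)=\frac{s(\theta)\cos\pi\theta}{s(\theta-\frac12)s(\theta+\frac12)}\prod_{j=1}^L\frac{s(\theta-j-\frac14)\,s(\theta+j+\frac14)}{s(\theta-j-\frac12)\,s(\theta+j+\frac12)}$$

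belongs to $\mathcal N$. Let $Z$ be its zero set. We claim that, for $0\le\theta\le L+1$,

$$|f_*(\theta)|\asymp\operatorname{dist}(\theta,Z)\,(1+\theta)^{-1/2}L^{-1/4}(L+2-\theta)^{-1/4}. \tag{11}$$

On $|t|\le3M/4$, the function $\log(s(t)/t)$ is bounded and has derivative $O(1/M)$. So replacing every $s(t)$ by $t$ changes $f_*$ by a bounded factor.

The prefactor, combined with the ratios $(\theta-j-\frac14)/(\theta-j-\frac12)$ for $|\theta-j|\le2$, has modulus $\asymp\operatorname{dist}(\theta,Z)/(1+\theta)$. Taking logarithms, the other ratios of this kind have product $\asymp[(1+\theta)/(L+2-\theta)]^{1/4}$. The ratios $(\theta+j+\frac14)/(\theta+j+\frac12)$ have product $\asymp[(1+\theta)/L]^{1/4}$. This proves (11).

The only half-integers in a period at which $f_*$ is nonzero are $\pm(j+\frac12)$ for $0\le j\le L$. So (F1) and (11) give

$$\|f_*\|^2\le\frac{C\log L}L,\qquad|f_*'(0)|\asymp L^{-1/2},\qquad|f_*'(\theta_k)|\ge \frac cL\quad(k\ge1). \tag{12}$$

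The patterns $f_*(\theta)s'(\theta-\theta_k)/s(\theta-\theta_k)$ now show that $\operatorname{trace}G^{-1}\le CL^2\log L$.

*Step 2: an expansion valid on all of $\mathcal N$.* Let

$$H(z)=\frac1{\Gamma(\frac54+z)\Gamma(\frac54-z)}=\frac{\Gamma(z-\frac14)}{\pi\,\Gamma(z+\frac54)}\,\sin\pi(z-\tfrac14).$$

This even entire function has simple zeros exactly at $\pm(j+\frac14)$, $j\ge1$. Put $R=L+\frac34$. Stirling's formula gives $|H'(\theta_k)|\ge cR^{-3/2}$ at the interferers. It also gives $|H(z)|\ge cR^{-3/2}e^{\pi|\operatorname{Im}z|}$ on the circle $|z|=R$.

For $f\in\mathcal H_M$ and $y=\operatorname{Im}z$, the Cauchy–Schwarz inequality gives

$$|f(z)|^2\le\|f\|^2\frac{\sinh2\pi y}{M\sinh(2\pi y/M)}\le C\|f\|^2\frac{e^{2\pi|y|}}{1+|y|}.$$

If $f\in\mathcal N$, then $f/H$ is analytic on $|z|\le R$. By the last two bounds, its mean modulus on the circle is at most $CR\|f\|$. Its $j$-th Taylor coefficient is therefore at most $CR^{1-j}\|f\|$ in modulus. Writing $\Lambda_\theta f=(f/H)(\theta)$ and $\Lambda' f=f'(0)/H(0)$, we obtain

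$$\|\Lambda_\theta-\Lambda_0-\theta\Lambda'\|\le C\theta^2/R,\qquad|\theta|\le R/2. \tag{13}$$

Put $\sigma=\|\Lambda'\|$. By (F1) and (12), $\|\Lambda_0\|\le C$ and $c/\sqrt{\log L}\le\sigma\le C$.

*Step 3: the angles.* The functionals (10) are $H(\frac14)\Lambda_{1/4}$ and $H'(\theta_k)\Lambda_{\theta_k}$. Reflection about $0$ is an isometry of $\mathcal N$, so even and odd functionals are orthogonal. Let $O_\theta=(\Lambda_\theta-\Lambda_{-\theta})/2$ be the odd part of $\Lambda_\theta$.

Suppose that $1/\sigma\le\theta\le c_1R\sigma$, with $c_1$ a small constant. By (13), $\|\Lambda_{\pm\theta}\|\asymp\theta\sigma$ and $c\sigma\le\|\Lambda_{1/4}\|\le C$. Also,

$$\big|\langle\Lambda_{1/4},\Lambda_\theta\rangle-\langle\Lambda_{1/4},\Lambda_{-\theta}\rangle\big|=2|\langle O_{1/4},O_\theta\rangle|\ge\theta\sigma^2/4 .$$

So in each pair of interferers $\pm\theta$ in this range, at least one has $|\beta_k|\ge c\sigma$. There are at least $cR\sigma$ such pairs. Taking them as $\mathcal S$ gives

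$$\mathcal B\ge cR\sigma^3\ge cK/\log^{3/2}K .$$

The required functional norms are at least $cR^{-3/2}$, so Lemma 1 applies. This completes the proof of Theorem 4. ■

## 6. Discussion

On a uniform array, the RVM replaces the constant $M-1$ in the loss of the MVAB by half an expected tree degree. This constant is bounded when the directions are separated by any fixed amount above one beamwidth, and no beamformer has a comparable guarantee at one beamwidth.

Some questions remain. The polylogarithmic snapshot bound is proved for the procedure (4), and we do not know whether it holds for the EM iterations usually used with the RVM. We have not determined the logarithmic factor at $\alpha=1$ or optimized the dependence on $\alpha$. Apart from Corollary 1, the sources are uncorrelated in the population.

The cost of limited data has long been studied. Persymmetry effectively doubles the number of snapshots (Nitzberg, 1980; Liu et al., 2016). Subspace methods need about $2K$ snapshots against $K$ strong interferers (Haimovich, 1997). For separated sources of polynomially bounded power, Theorem 3 replaces these linear requirements by a polylogarithmic one. Fuhrmann (1991) showed by simulation that Toeplitz maximum likelihood speeds up adaptation, and Theorem 1 gives the exact first-order gain. The Toeplitz estimation bounds of Eldar et al. (2020) measure error relative to $\|\Sigma\|$, which does not control (3) uniformly in the interferer powers.

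The closest work is that of Cheng et al. (2026). They prove a local asymptotic minimax bound on the SINR loss of arbitrary beamformers, match its coefficient in finite-source and unrestricted models, and give geometric formulas for it. The sum $\mathcal B$ in Lemma 1 plays the role of such a local coefficient. Our results are uniform over the source configuration and the array size, and Theorems 3 and 4 hold at finite $n$.

One beamwidth is also the threshold for the conditioning of Vandermonde matrices and for noisy super-resolution (Moitra, 2015). The lower bounds here do not come from exponential ill-conditioning, since the Gram matrices in Section 5 are polynomially conditioned.

Several tools are borrowed. Formula (8) is a form of the correspondence between Hankel and Loewner matrices (Fiedler, 1984). Shrinking the condition number in stages, as in (4), resembles the recursive preconditioning of Kamath et al. (2019). Bounding a matrix-valued chaos through its flattenings, as in Lemma 3, goes back to Haagerup and Pisier (1993).

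## Appendix A: Proof of Theorem 2

We may assume $\alpha\le2$. Since $\mathcal D\le V\le2M-1$, we may also assume that $M$ is large in terms of $\alpha$. Put $q_k=1+p_k$ and $\mu=d\theta+\sum_kp_k\delta_{\theta_k}$, so that $\Sigma=\int\phi\phi^Hd\mu$. For $g\in\mathcal H_{2M-1}$, define

$$N_\mu(g)\triangleq\min\big\{\|F\|^2_{L^2(\mu\otimes\mu)}:\ F\in\mathcal H_M\otimes\mathcal H_M,\ F(\theta,\theta)=g(\theta)\big\}.$$

Let $N_0$ be the same quantity for the measure $d\theta$.

Put $\tilde\phi=\Sigma^{-1/2}\phi$. The map sending a matrix $X$ to $F(\theta,\omega)=\tilde\phi(\theta)^HX\tilde\phi(\omega)$ is an isometry onto $\mathcal H_M\otimes\mathcal H_M$ with the $L^2(\mu\otimes\mu)$ norm. Two matrices give the same diagonal $g$ exactly when they have the same image under $\Pi$. Hence $N_\mu(g)=\|\Pi X\|_{\mathcal F}^2$.

Let $\mathbf v$ be a unit vector, and take $X=\mathbf e_j\mathbf v^H$ for each standard basis vector $\mathbf e_j$. Summing over $j$ gives

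$$\sum_i\|E_i\mathbf v\|^2=\sum_jN_\mu(f_ja). \tag{14}$$

Here $\{f_j\}$ is an $L^2(\mu)$-orthonormal basis of $\mathcal H_M$, and $a=\mathbf v^H\tilde\phi$ has unit norm in $L^2(\mu)$. The next lemma separates the contribution of the sources from that of the noise.

**Lemma 2.** *For every $g\in\mathcal H_{2M-1}$,*

$$N_\mu(g)\le C\Big[N_0(g)+\sum_k\big(q_k^2|g(\theta_k)|^2+q_k|g'(\theta_k)|^2\big)\Big].$$

*Proof:* We first build localized interpolating functions. Put $\varepsilon=(1-1/\alpha)/8$, $d=\lceil\varepsilon M\rceil$ and $N=M+2-3d$. For large $M$ we have $(N-1)/M-1/\alpha\ge4\varepsilon$. By (F3) and (F1), there are $h_k\in\mathcal H_N$ with $h_k(\theta_j)=\delta_{jk}$ and $\sup|h_k|\le C$. Set

$$\psi_k(\theta)=h_k(\theta)\left[\frac{\sin(\pi d(\theta-\theta_k)/M)}{d\sin(\pi(\theta-\theta_k)/M)}\right]^3\in\mathcal H_{M-1},$$

and put $\chi_k=s'(\cdot-\theta_k)\psi_k$ and $\tilde\chi_k=s(\cdot-\theta_k)\psi_k$. These two functions lie in $\mathcal H_M$ and are bounded by $C(1+|\theta-\theta_k|_M)^{-2}$. They satisfy

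$$\chi_k(\theta_j)=\delta_{jk},\qquad\tilde\chi_k(\theta_j)=0,\qquad\tilde\chi_k'(\theta_k)=1,\qquad|\chi_k'(\theta_k)|\le C.$$

By separation and the Cauchy–Schwarz inequality, any scalars $b_k$ satisfy

$$\Big|\sum_kb_k\chi_k(\theta)\Big|^2\le C\sum_k|b_k|^2|\chi_k(\theta)|, \tag{15}$$

and the same holds for $\tilde\chi_k$.

Now put $b_k=g'(\theta_k)-2\chi_k'(\theta_k)g(\theta_k)$ and

$$F_1(\theta,\omega)=\sum_k\big[g(\theta_k)\chi_k(\theta)+b_k\tilde\chi_k(\theta)\big]\chi_k(\omega).$$

The diagonal of $F_1$ has the same value and derivative as $g$ at every $\theta_k$. By (15),

$$\|F_1\|^2_{L^2(\mu\otimes\mu)}\le C\sum_k\big(q_k^2|g(\theta_k)|^2+q_k|g'(\theta_k)|^2\big).$$

Let $F_0$ attain $N_0(g)$, and put $F=F_0-F_1$. The diagonal of $F$ has a double zero at each $\theta_k$. Define

$$F_2(\theta,\omega)=F(\theta,\omega)-s(\theta-\omega)\sum_k\psi_k(\theta)\frac{F(\theta_k,\omega)}{s(\theta_k-\omega)}. \tag{16}$$

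By (F2), $F_2\in\mathcal H_M\otimes\mathcal H_M$. It has the same diagonal as $F$, and it vanishes on every line $\theta=\theta_k$. By the addition formula for the sine, the $k$-th subtracted term equals

$$\chi_k(\theta)F(\theta_k,\omega)+\tilde\chi_k(\theta)\,s'(\theta_k-\omega)\frac{F(\theta_k,\omega)}{s(\theta_k-\omega)} .$$

Thus (15), (F2) and (F3) give $\|F_2\|\le C\|F\|$ in $L^2(d\theta\,d\omega)$.

Apply the operation (16) to $F_2$ with the variables exchanged, and call the result $F_3$. It vanishes on the lines $\omega=\theta_k$. We check that it still vanishes on the lines $\theta=\theta_j$.

At $(\theta_k,\theta_k)$, the derivatives of $F_2$ along the diagonal and in $\omega$ are both zero. So its derivative in $\theta$ is zero too. Hence $F_2(\theta,\theta_k)/s(\theta_k-\theta)$ vanishes at every $\theta_j$, including $j=k$, as required.

The atoms of $\mu$ therefore contribute nothing to the norm of $F_3$, which is at most $C\|F\|_{L^2(d\theta\,d\omega)}$. Since $F_1+F_3$ has diagonal $g$, the lemma follows. ■

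We apply Lemma 2 to (14). By (F1),

$$\sum_j|f_j(\theta_k)|^2\le1/q_k,\qquad\sum_j|f_j'(\theta_k)|^2\le\pi^2 .$$

The source terms thus sum to at most $C\sum_k(q_k|a(\theta_k)|^2+|a'(\theta_k)|^2)$. By (F3) and (F1), this is at most $C$.

Since $\mu\ge d\theta$, the sum $\sum_jN_0(f_ja)$ can only increase if $\{f_j\}$ is replaced by a basis orthonormal for $d\theta$. For that measure, $\Pi$ averages along diagonals. Write $a=\mathbf w^H\phi$, where $\mathbf w=\Sigma^{-1/2}\mathbf v$ has norm at most one. Then

$$\sum_i\|E_i\mathbf v\|^2\le C+C\sum_{j,j'}\frac{|w_j|^2}{M-|j-j'|}\le C+C\sum_{l=1}^M\frac{T_l}l, \tag{17}$$

where $T_l$ is the energy in the first $l$ entries of $\mathbf w$ plus the energy in its last $l$ entries. Since $T_l\le2$, we obtain $V\le C\log M$.

To bound $\mathcal D$, take $\mathbf v=\mathbf u$. We show that $\mathbf w$ then has little energy near the ends of the array. Let $G$ be the Gram matrix of $\phi_0,\dots,\phi_m$. By (F3), its eigenvalues lie in $[c,2]$. Since $\Sigma\mathbf w$ is a multiple of $\phi_0$, we have

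$$\mathbf w=\sum_kb_k\phi_k,\qquad\|\mathbf b\|\le C,\qquad b_k=-p_k(G\mathbf b)_k\quad(k\ne0).$$

Put $d_k=1+|\theta_k-\theta_0|_M$ and $r_k=\log d_k$. As $r_0=0$, we have $\sum_kr_k^2\bar b_k(G\mathbf b)_k\le0$. Take real parts and use $r_j^2+r_k^2=2r_jr_k+(r_j-r_k)^2$. This gives

$$c\sum_kr_k^2|b_k|^2\le\tfrac12\sum_{j,k}(r_j-r_k)^2|G_{jk}||b_j||b_k|.$$

For $j\neq k$ we have $|G_{jk}|\le1/(2|\theta_j-\theta_k|_M)$ and $|\theta_j-\theta_k|_M\ge|d_j-d_k|$. Therefore

$$(r_j-r_k)^2|G_{jk}|\le C(d_jd_k)^{-1/2}\min(d_j/d_k,\ d_k/d_j)^{1/4}.$$

A unit interval contains at most two of the $d_k$. Schur's test with weights $d_k^{-1/2}$ now yields $\sum_kr_k^2|b_k|^2\le C$.

Fix $l$ and put $\tau=\sqrt{M/l}$. At most $3\tau$ of the directions are within distance $\tau$ of $\theta_0$. Their part of $\mathbf w$ has entries of squared modulus at most $C\tau/M$. The rest of $\mathbf w$ has squared norm at most $C/\log^2(1+\tau)$. Consequently

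$$T_l\le C\sqrt{l/M}+\frac C{\log^2(1+\tau)}\le\frac C{\log^2(eM/l)} .$$

The last sum in (17) is then bounded, and so $\mathcal D\le C$. ■

## Appendix B: Proof of Theorem 3

**Lemma 3.** *Let $E_i$, $\Pi$ and $V$ be defined from some $Q\succ0$. Let $S$ be the sample covariance of $n$ independent $\mathcal{CN}(0,U)$ vectors, where $U\preceq I$. For $0<t\le1$,*

$$\Pr\big(\|\Pi(S-U)\|\ge t\big)\le2M\exp\big(-nt^2/(6V)\big).$$

*Proof:* One sample contributes $X=\sum_{j,k}(\xi_j\bar\xi_k-\delta_{jk})T_{jk}$, where $\xi\sim\mathcal{CN}(0,I)$ and $T_{jk}=\Pi(U^{1/2}\mathbf e_j\mathbf e_k^HU^{1/2})$.

Consider the block column and the block row formed from all the $T_{jk}$. When $U=I$, both have norm $\sqrt V$. The two square block matrices $(T_{jk})$ and $(T_{kj})$ are then $\sum_iE_i^T\otimes E_i$ and $\sum_iE_i\otimes E_i$. Their norms are at most $V$ by the Cauchy–Schwarz inequality. A general $U$ multiplies these four matrices by contractions. Note also that $V\ge1$, since $\operatorname{trace}\sum_iE_i^2=2M-1$.

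For $q\ge2$, Wick's formula gives

$$\mathbb EX^q=\sum_\varpi\ \sum_{j_1,\dots,j_q}T_{j_1j_{\varpi(1)}}\cdots T_{j_qj_{\varpi(q)}},$$

where $\varpi$ runs over the permutations without fixed points. Each index occurs in two different factors.

Read the product from right to left, keeping a copy of $\mathbb C^M$ for each index seen exactly once so far. A factor opens two indices, closes two, or opens one and closes one. The inner sum is thus a product of $q$ operators. Each is one of the four block matrices above, tensored with an identity. The first is a block column and the last is a block row. Hence $\|\mathbb EX^q\|\le q!\,V^{q-1}$.

Tropp (2012, Theorem 6.2) proves the following for independent centered Hermitian $M\times M$ matrices. If $\mathbb EX_l^q\preceq\frac{q!}2R^{q-2}vI$ for all $q\ge2$, then

$$\Pr\Big(\lambda_{\max}\Big(\sum_{l=1}^nX_l\Big)\ge x\Big)\le M\exp\Big(-\frac{x^2}{2(nv+Rx)}\Big).$$

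Apply this to $\pm X$ with $R=V$, $v=2V$ and $x=nt$. ■

We also need to compare different whitenings. For a nonnegative quadratic form $\mathsf q$ on $\mathcal T$, let $\operatorname{tr}_Q\mathsf q$ be its trace with respect to $\|\cdot\|_Q$. If $Q\preceq bQ'$, then $\|X\|_Q\ge\|X\|_{Q'}/b$, and so

$$\operatorname{tr}_Q\mathsf q\le b^2\operatorname{tr}_{Q'}\mathsf q. \tag{18}$$

Now $V(Q)$ is the supremum over $\mathbf w$ of $\operatorname{tr}_Q$ applied to the form $X\mapsto\mathbf w^HXQ^{-1}X\mathbf w/(\mathbf w^HQ\mathbf w)$. Therefore $Q'/2\preceq Q\preceq2Q'$ implies $V(Q)\le16V(Q')$.

We show by induction that, with high probability,

$$\tfrac12(\Sigma+t_jI)\preceq Q_j\preceq\tfrac32(\Sigma+t_jI). \tag{19}$$

This holds for $j=0$, because $\Sigma\preceq t_0I$ by (F3). Suppose that it holds for $j-1$. Then

$$\Sigma\preceq2Q_{j-1},\qquad Q_{j-1}\preceq3(\Sigma+t_jI),$$

where for $j=J+1$ we use $t_JI\preceq I\preceq\Sigma$. The matrix $\Sigma+t_{j-1}I$ is a multiple of a covariance covered by Theorem 2, so $V(Q_{j-1})\le C\log M$.

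Whiten batch $j$ by $Q_{j-1}$, divide it by $\sqrt2$, and apply Lemma 3 with $t=1/12$. Except with probability $2M\exp(-cn/(J\log M))$,

$$\pm(\Pi_{Q_{j-1}}S_j-\Sigma)\preceq\tfrac16Q_{j-1}\preceq\tfrac12(\Sigma+t_jI).$$

This is (19) for $j$.

Finally, let $\mathsf q(X)=\|P_u\Sigma^{-1/2}X\Sigma^{-1/2}\mathbf u\|^2$, so that $\operatorname{tr}_\Sigma\mathsf q=\mathcal D$. When (19) holds for $J+1$, formula (5) gives $\ell\le4\mathsf q(Q_{J+1}-\Sigma)$.

Condition on a $Q_J$ that satisfies (19). The last batch has at least $n/2$ snapshots, and $\Sigma\preceq2Q_J$. So in a basis orthonormal for $\|\cdot\|_{Q_J}$, the coefficients of $Q_{J+1}-\Sigma$ are centered with covariance at most $(8/n)I$. By (18) with $b=3$, the conditional mean of $\mathsf q(Q_{J+1}-\Sigma)$ is at most $72\mathcal D/n$. Hence

$$\mathbb E\ell\le\frac{288\,\mathcal D}n+2M(J+1)\exp\Big(-\frac{cn}{J\log M}\Big).$$

The assumption on $n$ makes the second term at most $1/n$, and Theorem 2 bounds the first. ■

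## Appendix C: Proof of Lemma 1

We use Assouad's hypercube method (see Tsybakov, 2009). All constants here are absolute. Write $\zeta$ for any quantity of the form $M^C\kappa^{-1/2}$. By the choice of $A$, it can be made smaller than any prescribed power of $1/M$.

Let $P$ be the projection onto the orthogonal complement of $\phi_1,\dots,\phi_m$. The functionals (10) are represented by $P\phi_0$ and $P\phi'(\theta_k)$. Let $\mathbf v_0$ and $\mathbf v_k$, $k\in\mathcal S$, be the corresponding unit vectors, so that $\beta_k=\mathbf v_k^H\mathbf v_0$. Let $\mathbf a_k$ be the columns of $[\phi_1,\dots,\phi_m]G^{-1/2}$. They are orthonormal, and they are orthogonal to all the $\mathbf v_j$.

Dilate the interferer directions about $\theta_0$ by the factor $1+4M^5\kappa^{-1/2}$. Each can then be moved by up to $M^5\kappa^{-1/2}$ without violating the separation. Give each interferer power $\kappa$, set $p_0=0$, and whiten by the resulting covariance $\Sigma_*$.

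The dilation moves the directions by $O(\zeta)$. By the assumed lower bounds of $M^{-5}$, we have $\Sigma_*^{-1/2}=P+O(\zeta)$ and $\mathbf u=\mathbf v_0+O(\zeta)$. The whitened response of interferer $k$, multiplied by $\sqrt\kappa$, is $\mathbf a_k+O(\zeta)$.

Fix a small absolute $\varepsilon>0$, and put $\eta=\varepsilon/\sqrt{n+m}$. For $\tau\in\{\pm1\}^{\mathcal S}$, move interferer $k\in\mathcal S$ by $\tau_k\eta\kappa^{-1/2}/\|P\phi'(\theta_k)\|$. The resulting covariance belongs to $\mathcal C(\alpha,K,\kappa)$. The scaled and whitened response of interferer $k$ changes by $\tau_k\eta(\mathbf v_k+O(\zeta))$. So the whitened covariance is $I+\Delta_\tau$, where

$$\Delta_\tau=\sum_{k\in\mathcal S}\Big[\tau_k\eta(\mathbf a_k\mathbf v_k^H+\mathbf v_k\mathbf a_k^H)+\eta^2\mathbf v_k\mathbf v_k^H+O(\eta\zeta)\Big].$$

The $k$-th term depends on $\tau$ only through $\tau_k$, and $\|\Delta_\tau\|\le4\varepsilon$.

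If $\tau$ and $\tau'$ differ in one coordinate, then $\|\Delta_\tau-\Delta_{\tau'}\|_{\mathcal F}\le3\eta$. The Kullback–Leibler divergence between the two laws of the data is then at most $Cn\eta^2\le C\varepsilon^2$. Let $\tau$ be uniformly distributed. By Pinsker's inequality, any estimate of a given $\tau_k$ is wrong with probability at least $1/4$.

Put $\mathbf m_\tau=\eta\sum_{k\in\mathcal S}\tau_k\beta_k\mathbf a_k$ and $\rho=\|\mathbf m_\tau\|=\eta\sqrt{\mathcal B}\le\varepsilon$. We have

$$\Big\|\eta^2\sum_{k\in\mathcal S}\beta_k\mathbf v_k\Big\|\le\eta^2\sqrt{m\mathcal B}\le\varepsilon\rho .$$

Hence $\Delta_\tau\mathbf u=\mathbf m_\tau+O(\varepsilon\rho)$ once $A$ is large. By the first formula in (5), the ideal whitened filter under $\tau$ is

$$\mathbf z_\tau=\mathbf u-\mathbf m_\tau+O(\varepsilon\rho).$$

Let $\mathbf z$ be any whitened filter computed from the data. By (3), its loss under $\tau$ satisfies $\ell\ge\frac14\min(1,\|\mathbf z-\mathbf z_\tau\|^2)$. Choose $\hat\tau$ to minimize $\|\mathbf z-\mathbf u+\mathbf m_{\hat\tau}\|$. Then $\|\mathbf m_{\hat\tau}-\mathbf m_\tau\|$ is at most $2\|\mathbf z-\mathbf z_\tau\|+C\varepsilon\rho$. It is also at most $2\rho\le1$. Therefore

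$$4\eta^2\sum_{k\in\mathcal S}|\beta_k|^2\,\mathbf 1\{\hat\tau_k\ne\tau_k\}=\|\mathbf m_{\hat\tau}-\mathbf m_\tau\|^2\le32\,\ell+C\varepsilon^2\rho^2 .$$

The left side has expectation at least $\rho^2$. For small $\varepsilon$, the expected loss averaged over $\tau$ is thus at least

$$\frac{\rho^2}{64}=\frac{\varepsilon^2\mathcal B}{64(n+m)}.\qquad ■$$
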